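# The Error Surface of MRL-Filters: Exponentially Many False Minima for Large Windows and White Gaussian Input

Claude

*Autonomous unpublished manuscript*

**Abstract**—Morphological/rank/linear (MRL) filters are designed by descent on a mean square error. We ask whether this error is unimodal when the input is white Gaussian and the desired signal comes from an MRL-filter of the same rank. Let the window size $n$ be large, the rank be a fixed fraction of $n$, and the target weights be bounded. If the structuring element, linear coefficients and mixing parameter are adapted together, every target has exponentially many disjoint traps for descent. For flat targets, each trap contains a false local minimum. The ordinary median has at least $(3-\delta)^n$ of them, for any small $\delta>0$. If only the structuring element is adapted, exponentially many false minima occur for every target that stays nonflat as $n$ grows. In that mode of training, and for any window size, erosions and dilations are the only ranks whose error surface is unimodal for all targets.

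**Index Terms**—Adaptive filtering, error surface, local minima, morphological filters, order statistics, system identification.

## I. INTRODUCTION

Adaptive linear FIR filters owe much of their reliability to a simple fact: their mean square error is a convex bowl. Pessoa and Maragos [1], extending the work of Salembier [2], carried least mean squares (LMS) design over to MRL-filters, which mix a linear filter with a rank filter that has additive weights. They analyzed system identification with one group of parameters adapted at a time, and obtained a necessary step-size condition for the structuring element. They did not ask whether the descent can end anywhere other than at the target. That is the subject of this paper.

Three lines of earlier work are related:

1) the unimodality problem for adaptive recursive filters [3], [4];
2) studies of the training of morphological layers [5], [6];
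3) studies of false minima in neural networks [7]–[9].

Line 1 asks our question for linear systems. Line 2 deals with erosions and dilations, and traces training difficulties to sparse gradients and to weights that are no longer selected. It does not count minima. In line 3, exponentially many minima are obtained for one neuron by choosing the data [7], and false minima are exhibited for several neurons with Gaussian input [8]. The closest work is [9]. It shows that a trainable linear branch *removes* the false minima with nonnegative output weights of sufficiently wide shallow ReLU networks, when the target has positive output weights and planar features. In an MRL-filter, we find that the linear branch can build traps. We know of no earlier count of the minima of a rank or MRL-filter.

Our contributions, all for white Gaussian input, are:

1) an expansion of the gradient for large windows, accurate enough to decide the fate of a single weight;
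2) exponentially many traps in joint design, for large windows, proportional rank and any bounded target, with false local minima in all of them when the target is flat;
3) for the structuring element alone, a classification of the ranks with a unimodal error surface, and exponentially many false minima for large nonflat targets.

Section II sets up the problem and Section III treats large windows. Sections IV and V deal with the two modes of training.

## II. PRELIMINARIES

*Definition 1—MRL-Filter and Cost:* Let $\mathcal R_r(x)$ be the $r$th largest component of $x\in\mathbb R^n$. The MRL-filter of [1] has output
$$y=\lambda\,\mathcal R_r(x+a)+(1-\lambda)\,b\cdot x ,$$
where $a$ is the structuring element. The *target* has the same rank, parameters $a^*,b^*$ and $0<\lambda^*\le1$, and output $y^*$. It is *flat* if all $a_i^*$ are equal. The *cost* is $J=E(y-y^*)^2/\lambda^{*2}$. Unless stated otherwise, the input $X$ is standard Gaussian in $\mathbb R^n$.

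Write $\phi,\Phi$ for the standard Gaussian density and distribution function, and $I(p)=\phi(\Phi^{-1}(p))$. The function $I$ is concave and symmetric about $1/2$, and $|I(p)-I(p')|\le I(|p-p'|)$. Norms and inner products of random variables are those of $L^2$.

*Definition 2—Normalized Structuring Element:* Let
$$P=\Big\{p\in[0,1]^n:\ \sum_i p_i=r-\tfrac12\Big\},\qquad P^\circ=P\cap(0,1)^n .$$
To $p\in P$ we attach the weights $a_i=\Phi^{-1}(p_i)\in[-\infty,\infty]$, the samples $T_i=X_i+a_i$, and the output $Y=\mathcal R_r(T)$. The *rank indicator vector* [1] has entries $\chi_i=1\{T_i=Y\}$, and we put $\pi_i=E\chi_i$.

At most $r-1$ weights equal $+\infty$ and at most $n-r$ equal $-\infty$. Hence $Y$ is finite, it depends continuously on $p$ in $L^2$, and $\pi_i>0$ exactly when $a_i$ is finite.

Every structuring element in $\mathbb R^n$ is obtained from a unique $p\in P^\circ$ by adding a constant $z$ to all weights. From now on, $a_i$ and $a_i^*$ denote normalized weights, and stars refer to the target. Then $J=Ee^2$, where
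$$e=tY+h\cdot X-Y^*-m, \tag{1}$$
$$t=\lambda/\lambda^*,\qquad h=\big((1-\lambda)b-(1-\lambda^*)b^*\big)/\lambda^*,\qquad m=z^*-tz .$$
For $\lambda\notin\{0,1\}$, the variables $(p,t,h,m)$ are free coordinates for the filter.

*Definition 3—Reduced Costs:* Let $Z^\perp$ be the residual of a random variable $Z$ after regression on $1,X_1,\dots,X_n$. Define
$$V(p)=\operatorname{Var}(Y-Y^*),\qquad V^\perp(p)=\min_t\|tY^\perp-Y^{*\perp}\|^2 .$$

Thus $V$ is the least cost at $p$ when $\lambda=\lambda^*$ and $b=b^*$ are fixed, and $V^\perp$ is the least cost over all $t,h,m$. The linear term is eliminated as in [9], [10]. Gaussian integration by parts gives $E[YX_i]=\pi_i$, so the optimal linear term is
$$h=\pi^*-t\pi . \tag{2}$$
The best affine filter has cost $J_{\rm aff}=\|Y^{*\perp}\|^2$.

*Definition 4—Trap:* A *trap* is a compact set $\Omega\subset P$ on which a reduced cost is continuous and attains its minimum only away from the boundary of $\Omega$ relative to $P$. This minimum is the *level* of the trap.

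Consider the filters with $p\in\Omega$ whose cost is below the least reduced cost on the boundary. They form a nonempty open set, and no continuous path along which $J$ does not increase can leave it. If a minimizer lies in $P^\circ$, and in the joint case has optimal $\lambda\notin\{0,1\}$, it gives a local minimum of $J$. A local minimum is *false* if its cost is positive. The next result excludes minimizers with infinite weights.

*Proposition 1:* Let $p^*\in P^\circ$ and $p\in P\setminus P^\circ$.

a) The point $p$ is not a local minimum of $V$.

b) Suppose the target is flat, the optimal $t$ at $p$ is positive, and $p$ has fewer than $r-1$ ones and fewer than $n-r$ zeros. Then $p$ is not a local minimum of $V^\perp$.

*Proof:* See Appendix A.

## III. LARGE WINDOWS

Put
$$F=\sum_i\phi(a_i),\qquad \xi_i=1\{T_i>0\}-p_i,\qquad S=\sum_i\xi_i .$$
For finite $a_k$, let $D_k=E[e\chi_k]/\phi(a_k)$. With all other variables fixed, $\partial Ee^2/\partial p_k=2tD_k$. The symbol $\tilde O$ hides powers of $\log n$, and $c,C$ denote positive constants that may change from line to line.

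*Proposition 2:* Fix $\tau,A>0$. The following estimates hold uniformly over $p,p^*\in P$ with $F,F^*\ge\tau n$.

a) $\|Y-S/F\|=\tilde O(n^{-3/4})$ and $\pi_i=\phi(a_i)/F+\tilde O(n^{-9/8})$.

b) In (1), let $|t|\le A$, $\max_i|h_i|\le A/n$ and $Ee=0$, and put $\Gamma=E[Ye]$. If $|a_j|,|a_k|\le3\sqrt{\log n}$, then
$$D_k-D_j=\frac{(\Gamma-h_k)a_k-(\Gamma-h_j)a_j}{F}+\frac{\sigma_{jk}+o(1)}{n^2}, \tag{3}$$
where $|\sigma_{jk}|\le C$. If also $a_j\ge a_j^*+1$ and $a_k\ge a_k^*+1$, then
$$|\sigma_{jk}|\le C\big(|p_j-p_k|+|p_j^*-p_k^*|\big). \tag{4}$$
The constant $C$ depends only on $\tau$ and $A$.

*Proof:* See Appendix B.

The first estimate in a) is a form of Bahadur's representation [11]. It cannot locate individual minima, since one weight changes the cost by $O(n^{-2})$, far less than its error. Part b) supplies the missing accuracy.

For the rest of this section, assume that all $p_i^*$ lie in $[\epsilon,1-\epsilon]$, with $\epsilon>0$ fixed.

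*Definition 5—Pattern and Cell:* A *pattern* is a pair of disjoint index sets $W_+,W_-$, with union $W$. Its base point $\bar p$ equals $1$ on $W_+$, $0$ on $W_-$, and $p_i^*$ elsewhere. We require $|\sum_i\bar p_i-r+\frac12|\le1$. With $\rho(p)=\|p-\bar p\|_1$, its *cell* is
$$\Omega=\{p\in P:\ \rho(p)\le\eta n,\ \ a_j\ge K\text{ on }W_+,\ \ a_j\le-K\text{ on }W_-\},$$
where $\eta$ is small and $K$ is large.

If a fixed fraction of the indices lies outside $W$, then for large $n$ the cell contains a point $\hat p$ with $\rho(\hat p)\le1$. By concavity,
$$|F(p)-F(\bar p)|\le nI(\rho(p)/n). \tag{5}$$
Two cells can meet only if their patterns differ in at most $2\eta n/\epsilon$ indices. Greedy selection, as in the Gilbert bound of coding theory, therefore extracts from any $N$ patterns at least
$$N\exp\{-Cn\eta\log(1/\eta)\} \tag{6}$$
pairwise disjoint cells, where $C$ depends only on $\epsilon$.

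## IV. JOINT DESIGN

Let $\mathcal H(s)=-s\log s-(1-s)\log(1-s)$.

*Proposition 3:* Fix $\alpha,\theta\in(0,1)$ and $M,\delta>0$, and let $r/n\to\alpha$. For all large $n$, and every target with $\max_i a_i^*-\min_i a_i^*\le M$, the following hold.

a) $V^\perp$ has at least
$$\exp\{n(\mathcal H(\theta)+\theta\mathcal H(\alpha)-\delta)\}$$
pairwise disjoint traps, each of level $(\theta+o(1))J_{\rm aff}$.

b) If the target is flat, each of these traps contains a local minimum of $J$ with respect to $(a,b,\lambda)$. Its cost equals the level, and $0<\lambda<\lambda^*$.

*Proof:* See Appendix C.

For the median, take $\alpha=1/2$ and $\theta=2/3$. Then $\mathcal H(\theta)+\theta\mathcal H(\alpha)=\log3$, which gives $(3-o(1))^n$ false minima. Taking $\theta$ near $1$ gives exponentially many minima that are barely better than the best affine filter.

The mechanism can be read from (3). A sample with a large weight $a_j$ is seldom selected, so by (2) the linear branch takes over its role with a positive coefficient $h_j$. When the sample is selected, $X_j$ is close to $-a_j$. The linear branch then adds about $-h_ja_j$ to the error, and descent raises $a_j$ further. The only opposing term that grows with $a_j$ is $\Gamma a_j$, and optimizing $\lambda$ makes $\Gamma=0$.

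## V. DESIGN OF THE STRUCTURING ELEMENT ALONE

We now fix $\lambda=\lambda^*$ and $b=b^*$, as in the convergence analysis of [1].

*Proposition 4:*

a) Let $r\in\{1,n\}$, and let the input have any everywhere positive density with finite second moments. Then the target is the only stationary point of $J$, and every trajectory of the gradient flow converges to it.

b) Let $1<r<n$, with white Gaussian input. For a nonempty open set of targets, $J$ has at least $\binom{n-1}{r-1}$ local minima in pairwise disjoint traps. At most one of them has zero cost.

*Proof:* See Appendix D.

The count is $70$ for a $3\times3$ median and $2\,704\,156$ for a $5\times5$ median. The targets used in b) are close to a pure delay, and their false minima have small cost. For large windows, special targets are not needed and the cost is substantial.

*Proposition 5:* Let $r/n\to\alpha\in(0,1)$. Consider a sequence of targets with uniformly bounded weights, whose empirical distribution converges to a law that is not a point mass. There is $c>0$ such that, for all large $n$, the cost $J$ has at least $e^{cn}$ local minima in pairwise disjoint traps. Each has cost at least $c\operatorname{Var}Y^*$.

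*Proof:* See Appendix E.

This covers every fixed nonconstant continuous structuring function sampled on finer and finer square grids, however small its amplitude.

## VI. CONCLUSIONS

White Gaussian input and an exactly representable target do not make MRL design unimodal. For large windows, even the ordinary median has exponentially many false minima under joint design, and their cost can approach that of an affine filter. Fixing the linear branch and the mixing parameter at their true values does not restore unimodality for nonflat targets of proportional rank.

These results concern the expected cost, with the rank fixed at its true value. We give no explicit window size for Propositions 3 and 5. We do not determine how often a given initialization is trapped, or how long stochastic LMS with a constant step takes to escape. For nonflat targets in Proposition 3, the bottom of a trap may have infinite weights. Whether $V$ is unimodal for flat targets of intermediate rank remains open.

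## APPENDIX A
## PROOF OF PROPOSITION 1

Changing all signs replaces $r$ by $n+1-r$ and $p_i$ by $1-p_i$, so we may assume that $a_j=+\infty$ for some $j$. Let $Y_s$ be the output when $a_j$ is replaced by a finite value $s$. Keep $t,h,m$ at their optimal values for $p$, and let $e_s$ be the resulting error.

We show that $Ee_s^2$ is strictly increasing for large $s$. Its limit is the reduced cost at $p$, and the normalized structuring elements tend to $p$. Both claims then follow.

Let $\psi(y)$ be the probability that exactly $r-1$ of the $T_i$, $i\ne j$, exceed $y$. It is positive for all $y$. At most $r-2$ of these weights are $+\infty$, so
$$\psi(y)\le\sum_{a_i\text{ finite}}\Phi(a_i-y). \tag{7}$$
The event $\{\chi_j=1,\ Y_s\in dy\}$ has probability $\psi(y)\phi(y-s)\,dy$.

Condition on this event and on the set $B$ of the $n-r$ indices whose samples lie below $y$. The other inputs are then independent truncated Gaussians, and those in $B$ are truncated from above. Since $Y^*\le\max_{i\in B\cup\{j\}}(X_i+a_i^*)$,
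$$E[Y^*\mid\cdot\,]\le(y-s+a_j^*)_++C ,$$
with $C$ independent of $s$ and $y$.

In case b), $\pi_i^*=1/n$, so (2) gives $h\cdot X=\bar X-t\,\pi\cdot X$, where $\bar X$ is the sample mean and $\pi$ is evaluated at $p$. The indicator $\chi_j$ depends only on the differences $X_i-\bar X$, which are independent of $\bar X$. Hence $E[\bar X\chi_j]=0$.

Let $\zeta>0$ be the least $\pi_i$ among the finite weights. The set $B$ contains a finite weight. Inputs in $B$ have conditional mean at most $0$, and the others with finite weights have conditional mean at most $y_++C$. Therefore
$$E[\pi\cdot X\mid\cdot\,]\le(1-\zeta)y_++C .$$

In case a), take $t=\zeta=1$. In both cases we obtain
$$\frac1{2t}\frac{d}{ds}Ee_s^2\ge\int\big[t\zeta y_+-ty_--C-(y-s+a_j^*)_+\big]\psi(y)\phi(y-s)\,dy .$$
Multiply by $e^{s^2/2}$, which turns $\phi(y-s)$ into $\phi(y)e^{sy}$. The first three terms in the bracket sum to at least $1$ for all large $y$. As $\psi>0$, their integral tends to $+\infty$ faster than every exponential in $s$. By (7), the last term contributes at most $e^{O(s)}$ in absolute value. The derivative is thus eventually positive. ∎

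## APPENDIX B
## PROOF OF PROPOSITION 2

Put $\ell=\log n$. An event is *typical* if it fails with probability $O(n^{-N})$ for every $N$.

Delete the indices $j,k$. Let $U_l$ be the $(r+l)$th largest remaining sample, and put $\Delta_l=U_l-U_{l+1}$. Throughout, $|l|\le\sqrt n$. All estimates also apply to the target.

**Step 1: Location and spacings.** Let $N(y)$ count the samples above $y$, and put $y_n=3\ell/(\tau\sqrt n)$. We have $EN(y)=r-\frac12-Fy+O(ny^2)$. By Hoeffding's inequality, typically $|S|\le\ell\sqrt n$.

For $|y|\le y_n$, the difference $|N(y)-N(0)|$ is a sum of independent indicators with mean $\tilde O(\sqrt n)$. Apply Bernstein's inequality on a grid of mesh $1/n$, and use monotonicity between grid points. Typically, for all $|y|\le y_n$,
$$N(y)=r+S-Fy+\tilde O(n^{1/4}).$$
Deleting two samples changes $N$ by at most $2$. Inverting gives, typically,
$$U_l=(S-l)/F+\tilde O(n^{-3/4}),\qquad Y=S/F+\tilde O(n^{-3/4}). \tag{8}$$
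An interval of length $\ell^2/n$ in $[-y_n,y_n]$ contains no sample with probability at most $e^{-c\ell^2}$. So typically $\Delta_l=\tilde O(1/n)$.

Evaluate (8) at one outcome with $\max_i|X_i|\le\ell$. This shows that the $(r+l)$th largest remaining weight has modulus at most $1+\ell$. Hence $|U_l|\le1+\ell+\max_i|X_i|$ for every outcome. Atypical events therefore contribute $O(n^{-N})$ to all expectations below, even after division by $\phi(a_k)\ge n^{-5}$. The first claim of a) follows.

We also need a bound without logarithms:
$$E\Delta_l^2\le C/n^2 . \tag{9}$$
Since $F\ge\tau n$, at least $\tau n$ weights lie in a bounded interval depending only on $\tau$. Typically $|U_l|\le1$, and at least $cn$ of the corresponding samples lie below $U_l$.

Given $U_l$ and the set of indices below it, these samples are independent truncated Gaussians. By log-concavity of $\Phi$, each lies below $U_l-s$ with probability at most $e^{-cs}$. Thus $\Delta_l$ has conditional tail at most $e^{-cns}$, which proves (9).

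**Step 2: Exchanging neighboring spacings.** Condition on the index $i$ of the sample $U_l$ and on all other remaining samples. Then $U_l$ has density proportional to $\phi(y-a_i)$ on $(U_{l+1},U_{l-1})$, an interval of length $d=\Delta_{l-1}+\Delta_l$.

Typically $|a_i|\le1+\ell$, so this density is constant up to a factor $1+\tilde O(1/n)$. Consequently
$$\Delta_l-\Delta_{l-1}=2U_l-U_{l-1}-U_{l+1}$$
has conditional mean $\tilde O(n^{-2})$ and modulus at most $d$. If a function $\Psi$ of the remaining samples varies by at most $\omega$ as $U_l$ ranges over the interval, then
$$\big|E[(\Delta_l-\Delta_{l-1})\Psi\mid\cdot\,]\big|\le d\,\omega+\tilde O(n^{-2})\sup|\Psi| . \tag{10}$$
Order statistics are $1$-Lipschitz in each sample. Typical bounds that hold at one position of $U_l$ therefore hold, up to constants, throughout the interval.

Let $L=\lceil n^{3/8}\rceil$. By (8), the average of $\Delta_{-2},\dots,\Delta_{L-3}$ is typically $1/F+\tilde O(n^{-9/8})$. With $\Psi=1$, (10) shows that consecutive means differ by $\tilde O(n^{-2})$. Hence
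$$E\Delta_{-2}=1/F+\tilde O(n^{-9/8}),\qquad E(\Delta_{-1}-\Delta_{-2})=\tilde O(n^{-2}). \tag{11}$$

Define
$$w(y)=ty+\sum_{i\ne j,k}h_iX_i-U_0^*-m,\qquad \Psi_0=U_0\,w(U_0).$$
Typically both factors of $\Psi_0$ are $\tilde O(n^{-1/2})$, and they differ from $Y$ and $e$ by $\tilde O(1/n)$. So $E\Psi_0=\Gamma+\tilde O(n^{-3/2})$.

For $\Psi_0$ we may take $\omega=\tilde O(n^{-3/2})$ in (10). The same averaging then gives
$$E[(\Delta_l-\Delta_{l-1})\Psi_0]=\tilde O(n^{-5/2}),\qquad E[\Delta_{-2}\Psi_0]=\Gamma/F+\tilde O(n^{-17/8}). \tag{12}$$

Finally, let $G_+=(U_{-1},U_{-2})$ and $G_-=(U_0,U_{-1})$, and put
$$\begin{aligned}H&=E\Big(\int_{G_-}-\int_{G_+}\Big)w(y)\,dy\\&=E\big[(\Delta_{-1}-\Delta_{-2})\,w(U_{-1})\big]-\frac t2E(\Delta_{-1}^2+\Delta_{-2}^2).\end{aligned}$$
Applying (10) with $\omega=Cd$, and then (9), yields $|H|\le C/n^2$.

**Step 3: The gradient.** Given $T_k=y$, we have $\chi_k=1$ exactly when $y\in G_+$ and $T_j>y$, or $y\in G_-$ and $T_j<y$. Integrating over $y$ and using (11) proves the second claim of a).

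On this event,
$$e=w(y)+h_k(y-a_k)+h_jX_j-(Y^*-U_0^*).$$
On $G_\pm$, typically,
$$\frac{\phi(y-a_k)}{\phi(a_k)}=1+a_ky+\tilde O(1/n),\qquad \Phi(y-a_j)=1-p_j+\phi(a_j)y+\tilde O(1/n),$$
and $yw(y)=\Psi_0+\tilde O(n^{-3/2})$. We compute the contribution of each term of $e$ to $D_k$.

1) The term $w$ contributes
$$E\int_{G_+}\frac{\phi(y-a_k)}{\phi(a_k)}\,w\,dy+E\Big(\int_{G_-}-\int_{G_+}\Big)\frac{\phi(y-a_k)}{\phi(a_k)}\,\Phi(y-a_j)\,w\,dy .$$
By (12), this equals $E\int_{G_+}w+a_k\Gamma/F+(1-p_j)H+o(n^{-2})$.

2) By (11), the term $h_k(y-a_k)$ contributes $-h_ka_k/F+o(n^{-2})$.

3) We have $E[X_j;\,T_j>y]=-E[X_j;\,T_j<y]=\phi(y-a_j)$. So $h_jX_j$ contributes $o(n^{-2})$, again by (11).

4) The last term contributes $-B_k$, where $B_k=E[(Y^*-U_0^*)\chi_k]/\phi(a_k)$. Since $0\le Y^*-U_0^*\le U_{-2}^*-U_0^*$, the Cauchy–Schwarz inequality and (9) give $0\le B_k\le C/n^2$.

The objects $w$, $G_+$ and $H$ are symmetric in $j,k$. Subtraction gives (3), with
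$$\sigma_{jk}=n^2\big[(p_k-p_j)H-B_k+B_j\big].$$

Suppose now that $a_j\ge a_j^*+1$ and $a_k\ge a_k^*+1$. When $\chi_k=1$, typically $T_k^*\le y-1<U_0^*$, so
$$Y^*-U_0^*=\min\{(T_j^*-U_0^*)_+,\ \Delta_{-1}^*\}.$$
This vanishes if $T_j<y$, and its mean over $X_j$ is $p_j^*\Delta_{-1}^*+\tilde O(n^{-3/2})$. Thus
$$B_k=p_j^*\,E[\Delta_{-2}\Delta_{-1}^*]+o(n^{-2}),$$
and symmetrically for $B_j$. Moving the $o(1)$ term out of $\sigma_{jk}$ and using (9) gives (4). ∎

## APPENDIX C
## PROOF OF PROPOSITION 3

The hypotheses give $p_i^*\in[\epsilon,1-\epsilon]$, with $\epsilon$ depending only on $\alpha$ and $M$. We choose $\eta$ small, then $K\ge1/I(\epsilon)$ large, then $n$ large. The constants $c,C$ below do not depend on $\eta$ or $K$.

**Step 1: Patterns.** Choose $W$ of size $\lfloor\theta n\rfloor$, and $W_+\subset W$ of size $\lfloor\sum_Wp_i^*\rfloor$. This defines a pattern.

By Chebyshev's inequality, for at least half of the sets $W$, both $\sum_Wp_i^*$ and $\sum_W\|\xi_i^{*\perp}\|^2$ are within $O(\sqrt n)$ of $\theta$ times the corresponding full sums. Keep only these sets. There remain
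$$\exp\{n(\mathcal H(\theta)+\theta\mathcal H(\alpha)+o(1))\}$$
patterns. By (6), it suffices to show that each cell is a trap of the stated level. By (5), $F\ge cn$ on each cell.

**Step 2: Minimizers are near the base point.** We have $\xi_i^\perp=\xi_i-I(p_i)X_i$. Put
$$Z_0=\sum_{i\notin W}\xi_i^{*\perp},\qquad Z_1=\sum_{i\in W}\xi_i^{*\perp},\qquad Z=S^\perp-Z_0 .$$
The variables $Z_0,Z_1$ are independent, and $cn\le\|Z_0\|^2\le n$. With $d_i=p_i-\bar p_i$, the following hold on the cell.

1) $c\rho\le\|Z\|^2\le\rho$. The $i$th summand of $Z$ has variance
$$|d_i|-d_i^2-(I(p_i)-I(\bar p_i))^2 .$$
This is the residual variance of the indicator of an interval of Gaussian mass $|d_i|\le1-\epsilon$. It is positive for $d_i\ne0$, and is uniformly asymptotic to $|d_i|$ as $d_i\to0$. Compactness gives the bound.

2) $|\langle Z,Z_0\rangle|\le C\rho$. Indeed, for $i\notin W$,
$$|\operatorname{Cov}(\xi_i-\xi_i^*,\xi_i^*)|\le|d_i|,\qquad |I(p_i)-I(p_i^*)|\le C|d_i| ,$$
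where the second bound follows from concavity.

3) $\langle Z,Z_1\rangle\le0$. For $j\in W$, put $q=|d_j|\le\Phi(-K)$. Then $I(q)\ge Kq$, so
$$\langle\xi_j^\perp,\xi_j^{*\perp}\rangle\le q-I(q)I(p_j^*)\le0 .$$

For small $\eta$, we have $\|S^\perp\|^2\ge cn$. Moreover, $\langle S^\perp,S^{*\perp}\rangle$ is positive and at most $\langle Z_0+Z,Z_0\rangle$. Proposition 2a) now gives
$$\begin{aligned}
F^{*2}V^\perp(p)&=\|Z_0\|^2+\|Z_1\|^2-\frac{\langle S^\perp,S^{*\perp}\rangle^2}{\|S^\perp\|^2}+o(n)\\
&\ge\|Z_1\|^2+\frac{\|Z_0\|^2\|Z\|^2-\langle Z_0,Z\rangle^2}{\|Z_0+Z\|^2}+o(n)\\
&\ge\|Z_1\|^2+c\rho(p)+o(n).
\end{aligned}$$
At $\hat p$, the first line equals $\|Z_1\|^2+o(n)$. So every minimizer has $\rho=o(n)$, and the minimum is $(\theta+o(1))J_{\rm aff}$.

**Step 3: No minimizer has a weight at the threshold.** At a minimizer, the optimal parameters satisfy $\Gamma=0$ and
$$t=\frac{\langle Y^\perp,Y^{*\perp}\rangle}{\|Y^\perp\|^2}=\frac F{F^*}+o(1)\in[c,1-c],$$
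where we used (5). By (2) and Proposition 2a),
$$h_i=\frac{\phi(a_i^*)-\phi(a_i)}{F^*}+o(1/n).$$

Suppose that $a_j=K$ for some $j\in W_+$. Then $h_j\ge c/n$ when $K$ is large. Since $\rho=o(n)$, some $k\notin W$ has $|p_k-p_k^*|\le\epsilon/2$, and hence $|a_k|\le C$. Equation (3) gives
$$D_j-D_k\le(-cK+C)/n^2<0$$
for large $K$. Raising $p_j$ and lowering $p_k$ by the same small amount stays in the cell and decreases the cost. This is a contradiction.

If $a_j=-K$ for some $j\in W_-$, the inequality and the move are both reversed. Thus no defining inequality of the cell is tight at a minimizer, which proves a).

**Step 4: Flat targets.** A minimizer has $\theta r+o(n)$ or fewer ones, $\theta(n-r)+o(n)$ or fewer zeros, and $t>0$. By Proposition 1b), it lies in $P^\circ$. Also $\lambda=t\lambda^*\in(0,\lambda^*)$, so the optimal $t,h,m$ are realized by an MRL-filter. This proves b). ∎

## APPENDIX D
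## PROOF OF PROPOSITION 4

a) By symmetry, take $r=1$. Here we use unnormalized weights, and put $d=a-a^*$. Whenever $\chi_j=1$,
$$\min_id_i\le e\le d_j .$$
Each index is selected with positive probability, and $\partial J/\partial a_j=2E[e\chi_j]$ is continuous.

At a stationary point, choose $j$ with least $d_j$. Then $e=d_j$ on $\{\chi_j=1\}$, so $d_j=0$ and $e\ge0$ everywhere. Summing the partial derivatives gives $Ee=0$, so $e=0$ almost surely. On $\{\chi_i^*=1\}$ we have $e\ge d_i\ge0$. Hence $d=0$.

Along the gradient flow, $\dot d_j\ge-2\pi_jd_j$, so each $d_j$ is bounded below. Since $J$ does not increase and $Y\ge X_j+a_j$, each $d_j$ is also bounded above. Limit points of a bounded gradient trajectory are stationary, so the trajectory converges to the target.

b) First let $p^*$ have $p_1^*=1/2$ and all other coordinates in $\{0,1\}$. Then $Y^*=X_1$.

If $a_j$ is finite for some $j\ne1$, then $Y=X_j+a_j$ on a nonempty open set of inputs, and $V(p)>0$. The zeros of $V$ are therefore exactly the $\binom{n-1}{r-1}$ points of $P$ with $p_1=1/2$ and all other coordinates in $\{0,1\}$.

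Surround them by small disjoint closed balls in $P$. Since $V$ is jointly continuous in $(p,p^*)$, these balls remain traps for every nearby $p^*\in P^\circ$. By Proposition 1a), their minimizers lie in $P^\circ$.

Finally, suppose $p,p^*\in P^\circ$ and $Y-Y^*$ is constant. Differentiating in $X$ gives $\chi=\chi^*$ almost surely. Every $a_j-a_j^*$ then equals that constant, so $p=p^*$. At most one trap has level zero. ∎

## APPENDIX E
## PROOF OF PROPOSITION 5

The normalizing shifts converge. Hence all $p_i^*$ lie in some $[\epsilon,1-\epsilon]$, and their empirical distribution converges to a law whose support has endpoints $u<v$.

Choose small constants $\kappa,\omega,\theta$ in this order, each sufficiently small given its predecessors, and then take $n$ large. Put
$$K=\kappa/\theta,\qquad \eta=\phi(3K).$$
Unless indicated otherwise, implied constants depend only on $\epsilon$ and $v-u$.

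**Step 1: Patterns.** Let $W_+$ be any $\lfloor\theta n\rfloor$ indices with $|p_i^*-u|\le\omega/2$. Add indices with $|p_i^*-v|\le\omega/2$ to $W_-$ until the sum condition of Definition 5 holds. Then $|W_-|\asymp\theta n$.

For small $\theta$, enough such indices exist, and there are at least $e^{\theta n}$ choices of $W_+$. By (6), we obtain $e^{\theta n/2}$ disjoint cells.

Put
$$Q=\sum_ip_i(1-p_i),\qquad \Lambda=\sum_i\big(\min(p_i,p_i^*)-p_ip_i^*\big),\qquad \beta=F/F^* .$$
These satisfy $Q=\operatorname{Var}S$ and $\Lambda=\operatorname{Cov}(S,S^*)$. With $t=1$, $h=0$ and $Ee=0$, Proposition 2a) gives $V=\mathcal V+o(1/n)$, where
$$\mathcal V=\frac{Q-2\beta\Lambda}{F^2}+\frac{Q^*}{F^{*2}},\qquad\text{and}\qquad \Gamma=\frac{Q-\beta\Lambda}{F^2}+o(1/n).$$

Bars denote values at $\bar p$. We have $\bar\Lambda=\bar Q\asymp n$ and $1-\bar\beta\asymp\theta$. Also, since $\bar S$ does not depend on the inputs in $W$,
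$$\mathcal V(\bar p)\ge F^{*-2}\sum_Wp_i^*(1-p_i^*)\ge c\theta/n .$$
On a cell, $Q,\Lambda,F$ differ from their barred values by $O(nI(\eta))$, and $I(\eta)/\theta\to0$ as $\theta\to0$. Throughout the cell, therefore,
$$1-\beta\asymp\theta,\qquad \Gamma\asymp\theta/n,\qquad V\ge c\theta\operatorname{Var}Y^* . \tag{13}$$

**Step 2: Minimizers have $\rho<\eta n/2$.** Direct expansion gives the identity
$$F^2\big(\mathcal V(p)-\mathcal V(\bar p)\big)=(Q-\bar Q)-2\beta(\Lambda-\bar\Lambda)-\gamma(F-\bar F), \tag{14}$$
where
$$\gamma=\frac{\bar Q}{\bar F}\Big[2(1-\bar\beta)+(1-2\bar\beta)\Big(\frac F{\bar F}-1\Big)\Big]\asymp\theta .$$
Let $d_i=p_i-\bar p_i$ and $\nu=1-u-v$. Add $\nu\sum_id_i=O(1)$ to (14), and split the result into one term per index.

For $j\in W_+$ and $j\in W_-$, with $q=|d_j|\le\Phi(-K)$, the terms are respectively
$$q\,(u+v-2\beta p_j^*-q)-\gamma I(q)$$
and
$$q\,\big(2-u-v-2\beta(1-p_j^*)-q\big)-\gamma I(q).$$
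Both are at least $q(v-u-\omega-q)-\gamma I(q)$. The tangent to $I$ at $\Phi(-4K)$ gives $I(q)\le4Kq+\phi(4K)$, and $4K\gamma=O(\kappa)$. Each term is therefore at least $\frac14(v-u)q-\phi(4K)$.

For $i\notin W$, the term is
$$|d_i|(1-|d_i|)+\nu d_i+O(\theta)|d_i| .$$
All but $o(n)$ indices have $u-\epsilon/2\le p_i^*\le v+\epsilon/2$. For these indices:

- if $d_i>0$, then $1-d_i+\nu\ge p_i^*+1-u-v\ge\epsilon/2$;
- if $d_i<0$, then $1-|d_i|-\nu\ge u+v-p_i^*\ge\epsilon/2$.

Their terms are thus at least $\epsilon|d_i|/4$. Each of the remaining terms is $O(1)$. Summing,
$$F^2\big(\mathcal V(p)-\mathcal V(\bar p)\big)\ge c\rho(p)-n\phi(4K)-o(n).$$
Since $\phi(4K)/\eta\to0$ as $\theta\to0$, comparison with $\hat p$ shows that every minimizer has $\rho<\eta n/2$.

**Step 3: No minimizer has a weight at the threshold.** Suppose that a minimizer has $a_j=K$ for some $j\in W_+$. Since $|W_+|\Phi(-2K)>\eta n$, some $k\in W_+$ has $a_k\ge2K$.

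Replace $(p_j,p_k)$ by $(p_j+s,\,p_k-s)$ for $0\le s\le s_0$. Choose $s_0>0$, independent of $n$, so that $a_k-a_j\ge K/2$ throughout. This path stays in the cell.

Wherever $a_k\le3\sqrt{\log n}$, equations (3), (4) and (13) give
$$-\frac{dV}{ds}=2(D_k-D_j)\ge\frac{c\kappa-C(\Phi(-K)+\omega)-o(1)}{n^2}\ge\frac{c\kappa}{2n^2}.$$

There may be an initial part of the path on which $a_k>3\sqrt{\log n}$. It has length at most $n^{-4}$, so $a_j$ changes there by $O(n^{-4})$, with a constant depending on $K$. The change in $a_k$ affects the output only if, at the lower value of $a_k$, either $T_k\le1$ or $Y>1$. This event has probability $O(n^{-4})$. By Hölder's inequality and the moment bounds of Appendix B, the initial part changes $V$ by $O(n^{-3})$.

The whole path therefore decreases $V$, a contradiction. The case of $W_-$ follows by changing all signs.

Each cell is thus a trap. By Proposition 1a), its minimizers have finite weights, and (13) gives the bound on their cost. ∎
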